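# A Rectangle Proof of the Lipschitz Bound for Smoothed Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Pautov, Kuznetsova, Tursynbek, Petiushko and Oseledets certify few-shot classifiers by showing that the Gaussian smoothing of a normalized embedding is $\sqrt{2/(\pi\sigma^2)}$-Lipschitz. The known arguments either differentiate the smoothed function or compute the distance between two Gaussians and then estimate it. This note gives a proof that does neither. We cut the Gaussian bell at its peak and insert a rectangle, and the area of that rectangle is the only quantity to be computed. The proof gives the optimal constant in all dimensions, with no differentiability assumption. We also derive the robustness certificate, correcting two errors in its original statement.

## 1 Introduction

A few-shot classifier based on prototypes embeds an input and returns the class of the nearest prototype. To certify such a prediction, one must bound how far a small perturbation can move the embedding. Randomized smoothing [3, 6, 11] supplies such a bound by replacing the embedding $f$ with

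$$
g(x)=\mathbb E_{\varepsilon\sim\mathcal N(0,\sigma^2I)}\,f(x+\varepsilon). \tag{1}
$$

The main theorem of Pautov et al. [10, Theorem 1] says that if $f$ takes values in the unit sphere, then $g$ is Lipschitz with constant $L=\sqrt{2/(\pi\sigma^2)}$.

This constant is twice the peak height of the one-dimensional Gaussian density $\varphi$, and Figure 1 shows why. Two bells whose centers are $t$ apart fit under one flat-topped curve. Each falls short of that curve by the area $t\varphi(0)$, so they differ from each other by at most $2t\varphi(0)=Lt$.

```
                 ___________________
             _.-'|                 |'-._
           .'    |    rectangle    |    '.
         .' area |     of area     | area '.
   __..-'   1/2  |     t φ(0)      |  1/2   '-..__
  ---------------+-----------------+---------------
                 0                 t
```

*Figure 1: The two halves of a Gaussian bell, moved a distance $t$ apart, with a rectangle between them. The curve lies above the bell centered at $0$ and above the bell centered at $t$.*

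**This note makes the following contributions:**

- It proves the Lipschitz theorem without derivatives, Gaussian moments or the Gaussian distribution function.
- It gives a short derivation of the few-shot certificate in corrected form, with examples showing that both corrections are needed.

## 2 Problem statement

### 2.1 Notation

Fix $\sigma>0$, and let $f:\mathbb R^D\to\mathbb R^d$ be measurable, as (1) requires. Write

$$
\varphi(s)=\frac{1}{\sqrt{2\pi\sigma^2}}\,e^{-s^2/(2\sigma^2)},\qquad p_a(z)=\prod_{i=1}^D\varphi(z_i-a_i).
$$

Thus $p_a$ is the density of $\mathcal N(a,\sigma^2I)$, and $g(a)=\int f\,p_a$. Integrals without limits are over $\mathbb R^D$. Since $p_a(z)$ depends only on $\|z-a\|_2$, the product formula holds in every orthonormal coordinate system, with any origin.

### 2.2 Few-shot learning classification

Each of $K\ge2$ classes has a prototype $c_k\in\mathbb R^d$, the mean of $f$ over its labeled examples. The smoothed classifier predicts

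$$
h(x)=\arg\min_k\|g(x)-c_k\|_2 .
$$

We consider inputs $x$ at which the minimizer is unique, and number the classes so that $h(x)=1$. A number $r$ is a *certified radius* at $x$ if $c_1$ remains the unique nearest prototype to $g(x+\delta)$ whenever $\|\delta\|_2<r$.

## 3 Randomized smoothing

### 3.1 Background

There are two established routes to the Lipschitz bound. We describe each in its shortest form, for comparison only.

**The gradient route.** First justify differentiation under the integral sign, which gives Stein's identity

$$
\partial_vg(x)=\sigma^{-2}\,\mathbb E\big[\langle\varepsilon,v\rangle f(x+\varepsilon)\big]
$$

for unit vectors $v$. Next evaluate $\mathbb E|\langle\varepsilon,v\rangle|=\sigma\sqrt{2/\pi}$. Finally return from derivatives to differences by the mean value inequality. This is the route of Salman et al. [11] for scalar functions and of [10] for vector functions. One can also deduce the vector case from the scalar case by projection, but the same steps are then needed for the scalar case.

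**The total variation route.** Bound $\|g(x)-g(y)\|_2$ by $\int|p_x-p_y|$, and put $t=\|x-y\|_2$. First find the hyperplane on which $p_x-p_y$ changes sign. Next split the integral there and express the pieces through the standard normal distribution function $\Phi$. This gives

$$
\|g(x)-g(y)\|_2\le 2\Big(\Phi\big(\tfrac{t}{2\sigma}\big)-\Phi\big(-\tfrac{t}{2\sigma}\big)\Big), \tag{2}
$$

which is the bound of Wu, Zhang and Huang [15, Lemma 3.3]. Finally estimate the right side by $Lt$.

### 3.2 Randomized smoothing for vector functions

**Lipschitz continuity.** The results are stated here and proved in full in Appendix A.

**Theorem 1** (Lipschitz continuity of the smoothed embedding). *If $\|f(z)\|_2\le1$ for all $z$, then*

$$
\|g(x)-g(y)\|_2\le L\,\|x-y\|_2\quad\text{for all }x,y\in\mathbb R^D,\qquad L=\sqrt{\frac{2}{\pi\sigma^2}} .
$$

This contains [10, Theorem 1], which assumes $\|f(z)\|_2=1$ and that $g$ is continuously differentiable.

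**Remark 1** (What is simpler). Like both routes above, the proof chooses a coordinate axis and uses $\|\int F\|_2\le\int\|F\|_2$. It replaces the three steps listed for each route by one observation: the curve in Figure 1 covers both bells and encloses area $1+t\varphi(0)$. No limit is exchanged with an integral, no sign change is located, and no moment or value of $\Phi$ is computed. Once the axis is chosen, the proof uses only that $\varphi$ is an even probability density that decreases on $[0,\infty)$.

**Robust classification.** To turn Theorem 1 into a certificate, we need the distance from $g(x)$ to the decision boundary.

**Theorem 2** (Adversarial embedding risk). *The least norm of a vector $\Delta$ for which $c_1$ is not the unique nearest prototype to $g(x)+\Delta$ is*

$$
\gamma=\min_{k\ne1}\gamma_k,\qquad
\gamma_k=\frac{\|c_k-g(x)\|_2^2-\|c_1-g(x)\|_2^2}{2\,\|c_k-c_1\|_2}. \tag{3}
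$$

**Theorem 3** (Robustness guarantee). *Under the hypothesis of Theorem 1, $r=\gamma/L$ is a certified radius at $x$.*

## 4 Limitations

### 4.1 Sharpness of the bound

The constant $L$ cannot be lowered, as an example from [15] shows. Take $D=d=1$, with $f(z)=1$ for $z\ge0$ and $f(z)=-1$ for $z<0$. Then

$$
g(x)=2\int_0^x\varphi(s)\,ds, \tag{4}
$$

so $g(0)=0$ and $g(x)/x\to2\varphi(0)=L$ as $x\to0$. In higher dimensions, apply this $f$ to the first coordinate and multiply by a fixed unit vector.

At a fixed distance $t>0$, the nonlinear bound (2) is smaller than $Lt$. That refinement is not part of the theorem in [10], and the rectangle does not recover it.

### 4.2 Corrections to the original certificate

Formula (3) differs from the one printed in [10, Theorem 2] in two ways. The printed denominator is $2\|c_2-c_1\|_2^2$, and only the second-nearest prototype $c_2$ is considered. Either can produce a false certificate.

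To see this, use (4) and choose $x$ with $g(x)=1/4$. The function $g$ is odd and strictly increasing, and

$$
g(\sigma/2)\ge\sigma\varphi(\sigma/2)=e^{-1/8}/\sqrt{2\pi}>1/4 .
$$

Hence $x<\sigma/2$, and the perturbation $\delta=-\sigma/2$ makes $g$ negative. Note also that $1/L>\sigma$. Every prototype below is a mean of five values of $f$, so both examples are 5-shot problems.

- **The denominator.** Let $c_1=1/5$ and $c_2=-1/5$. The printed formula gives $\gamma=5/8$, and so a radius above $\sigma/2$. But $\delta$ changes the prediction to class 2. The extra square enters only in the last line of the derivation in [10].
- **The minimum over classes.** Let $c_1=3/5$, $c_2=1$ and $c_3=-3/5$, at distances $7/20$, $15/20$ and $17/20$ from $g(x)$. Even with the correct denominator, $\gamma_2=11/20$ gives a radius above $\sigma/2$. But $\delta$ changes the prediction to class 3.

Finally, $\gamma/L$ is a lower bound on the size of a successful attack and need not equal it. If $f$ is constant, for example, no perturbation changes the prediction.

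## 5 Related work

Certified randomized smoothing was developed by Lecuyer et al. [6] and Cohen et al. [3], and Salman et al. [11] recast it in terms of Lipschitz continuity. Theorem 1 and its application to few-shot learning are due to Pautov et al. [10]. Wu et al. [15] obtained (2), and the same Lipschitz constant, for image retrieval. The closest earlier argument is the classical total variation computation for shifted Gaussians; see [1, Appendix A] or [4, Lemma 20]. Our proof also bounds the $L^1$ distance between the two densities, but does not evaluate it. The recent survey [2] discusses smoothing from the Lipschitz point of view.

The flat-topped function is itself known. It is the upper envelope of the Gaussian densities centered on a segment. Integrals of such envelopes occur in Shtarkov's work on universal coding [12] and, as the Wills functional, in convex geometry [5]. Mourtada [8] connects the two, and the area $1+t\varphi(0)$ is the case of a segment in his Theorem 1.1. The same profile underlies McKellips's capacity bound for the peak-limited Gaussian channel [7, 13]. What this note adds is its use as a direct proof of Theorem 1, which we have not seen elsewhere.

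Theorem 2 is the standard formula for the distance to a bisecting hyperplane, familiar from work on nearest-neighbor and prototype robustness [9, 14]. We claim no novelty for it.

## 6 Conclusion and future work

The Lipschitz constant of a smoothed embedding is twice the height of the Gaussian bell, and the area of one rectangle is enough to prove it. The proof applies unchanged to any norm on the embedding space in which $f$ is bounded by $1$. It may be worth seeking equally simple envelopes for the noise families used to certify non-additive transformations.

## Appendix A. Proofs

**Theorem 1.** *If $\|f(z)\|_2\le1$ for all $z$, then $g$ is $L$-Lipschitz with $L=\sqrt{2/(\pi\sigma^2)}$.*

*Proof.* Given $x$ and $y$, choose orthonormal coordinates in which $x=0$ and $y=(t,0,\dots,0)$, where $t=\|x-y\|_2$. Put

$$
q(z)=\varphi\big(\operatorname{dist}(z_1,[0,t])\big)\,\varphi(z_2)\cdots\varphi(z_D).
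$$

The distance from $z_1$ to $[0,t]$ is at most its distance to either endpoint, so $q\ge p_x$ and $q\ge p_y$. The region under the first factor consists of the two halves of the bell and a $t\times\varphi(0)$ rectangle, so $\int q=1+t\varphi(0)$. Therefore

$$
\|g(x)-g(y)\|_2
=\Big\|\int f\,(q-p_y)-\int f\,(q-p_x)\Big\|_2
\le\int(q-p_y)+\int(q-p_x)
=2t\varphi(0)=Lt. \qquad\blacksquare
$$

**Theorem 2.** *The least norm of a vector $\Delta$ for which $c_1$ is not the unique nearest prototype to $g(x)+\Delta$ is the number $\gamma$ in (3).*

*Proof.* For $k\ne1$, let $u_k=(c_k-c_1)/\|c_k-c_1\|_2$. Expanding the squares gives

$$
\|g(x)+\Delta-c_k\|_2^2-\|g(x)+\Delta-c_1\|_2^2
=2\|c_k-c_1\|_2\,\big(\gamma_k-\langle\Delta,u_k\rangle\big).
$$

If $\|\Delta\|_2<\gamma$, this is positive for every $k\neq1$ by the Cauchy–Schwarz inequality. If $k$ attains the minimum in (3), it vanishes at $\Delta=\gamma u_k$. $\blacksquare$

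**Theorem 3.** *Under the hypothesis of Theorem 1, $r=\gamma/L$ is a certified radius at $x$.*

*Proof.* If $\|\delta\|_2<\gamma/L$, then $\Delta=g(x+\delta)-g(x)$ has norm less than $\gamma$ by Theorem 1. By Theorem 2, $c_1$ is the unique nearest prototype to $g(x+\delta)$. $\blacksquare$
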